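# Synergy Without Node Labels: The Critical Order of Dependence in Multiplex Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon information measures quantify redundancy and synergy among the layers of a multiplex graph, but their estimators require the nodes to be matched across layers. We ask which part of the dependence can be found efficiently when the matching is unknown. The answer is governed by a critical order, equal to **two** for stochastic block models and **three** for Lipschitz graphons with monotone degrees. Up to this order, a polynomial-time algorithm finds the dependent layers, matches them exactly and estimates their information measures. In particular, three smooth graphs can be matched although every two of them have zero graphon mutual information. Above this order, time $n^{O(\log n)}$ suffices, whereas no polynomial of degree $c\log^2n$ detects the dependence, even when given more accurate latent positions than any layer reveals. We also prove, with no computational restriction, that synergy is invisible to graph features. For pairwise independent block-model layers, arbitrary summaries of $o(n^{2/3})$ bits per graph cannot detect it.

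## 1 Introduction

This paper studies which dependencies among exchangeable random graphs can be found when their nodes have not been matched. We show that the difficulty depends on the number of layers that must be examined together, and that the threshold is set by the geometry of the graphon.

Building on the multivariate graph limit model of [2], Skeja and Olhede [1] defined graphon mutual information, total correlation, dual total correlation and O-information. They illustrate redundancy by percolated copies of a graph, and synergy by the `xor` of two graphs. They intend their theory to cover graphs that are subject to graph matching, but their estimators take the matching as given.

Graph matching has mainly been studied for pairwise correlated graphs. Two dense Erdős–Rényi graphs can be matched in polynomial time above a fixed correlation [4], and indeed at every constant correlation [5]. Approximate matching for Lipschitz graphons is treated in [6]. For several correlated graphs, information-theoretic limits appear in [7, 8], and low-degree barriers at vanishing correlation are known for two or more graphs [9, 10]. Even and Ganassali [9] conclude that, in their Gaussian model, matching two graphs at a time is essentially the best efficient strategy. Wang and Hu [11] allow higher-order dependence, including a parity law, but they match feature vectors, for which each tuple can be tested separately. To our knowledge, the computational problem for synergistic graphs has not been studied.

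A count explains our answer. One layer locates a node only among $m$ similar nodes, where $m\asymp n$ for a block model and $m\asymp\sqrt n$ for a Lipschitz graphon. Matching $r$ layers means finding $n$ true $r$-tuples among about $nm^{r-1}$ plausible ones. The true tuples resemble a planted clique, which can be found efficiently once its size is a constant times the square root of the number of vertices [12]. This suggests the condition $m^{r-1}=O(n)$, that is, $r\le2$ for block models and $r\le3$ for Lipschitz graphons. Both boundary cases are exactly critical, so no logarithm can be lost. We give an algorithm under this condition and a low-degree lower bound when it fails. For $r=2$ and Erdős–Rényi layers, the algorithmic conclusion is that of Ding and Li [5].

Several earlier ideas enter the proofs. The algorithm combines spectral matching on a product graph [13], the guessing of finitely many seeds [12, 5], and filtering as in robust statistics [14]. Its norm estimate follows the moment comparison of [15]. Our bound on graph features is related to Mossel's theorem on low-influence functions of pairwise independent variables [16], and uses the chain rule as in [17].

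Section 2 describes the model, and Section 3 defines the order of dependence. Section 4 contains the three main theorems, Section 5 gives examples, and Section 6 concludes. The main proofs are in the appendices.

## 2 Notation and preliminaries

Graphs are simple and undirected. The number of layers $d$ and the generating mechanism are fixed while $n\to\infty$. Positive constants $c,C$ may depend on the mechanism and may change from line to line. We write *whp* for "with probability tending to one". For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Computing eigenvectors counts as a polynomial-time operation.

### 2.1 Systems of graphons and unaligned multiplex graphs

**Definition 1** (System of graphons [1, 2]). A system $\mathbf W$ assigns to each $(x,y)\in[0,1]^2$, symmetrically and measurably, a probability vector $\mathbf W(x,y)$ on $\{0,1\}^d$. Its marginal on $S\subseteq[d]$ is $\mathbf W_S$, and the graphon of layer $\ell$ is $W^{(\ell)}$. The joint graphon entropy $\mathcal H(\mathbf W_S)$ is the integral over $[0,1]^2$ of the Shannon entropy of $\mathbf W_S(x,y)$.

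The measures of [1] are functions of these entropies. For example,
$$\mathrm{TC}=\sum_\ell\mathcal H(\mathbf W_{\{\ell\}})-\mathcal H(\mathbf W),\qquad \mathrm{DTC}=\sum_\ell\mathcal H(\mathbf W_{[d]\setminus\{\ell\}})-(d-1)\mathcal H(\mathbf W).$$
A negative O-information $\Omega=\mathrm{TC}-\mathrm{DTC}$ indicates synergy [3].

**Definition 2** (Unaligned multiplex graph). Draw $\xi_1,\dots,\xi_n$ independently from $U(0,1)$. Given $\xi$, draw $A_{ij}\sim\mathbf W(\xi_i,\xi_j)$ independently for $i<j$. We observe the layers $A^{(1)},\dots,A^{(d)}$ after each has been relabelled by an independent uniform permutation. To *align* a set of layers is to recover their node correspondence exactly.

**Definition 3** (Classes of systems). A system is:

- *block-constant* if it is constant on products of intervals from a finite partition of $[0,1]$ into intervals of positive length;
- *$\alpha$-Hölder* if all its entries are $\alpha$-Hölder, where we always take $1/2<\alpha\le1$;
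- *monotone Lipschitz* if it is $1$-Hölder and each degree function $g_\ell(x)=\int W^{(\ell)}(x,y)\,dy$ satisfies $|g_\ell(x)-g_\ell(x')|\ge c|x-x'|$, as in [18];
- *positive* if all its entries are bounded away from zero.

All systems below are block-constant or Hölder. We set $\beta=1$ for the first class and $\beta=1-1/(2\alpha)$ for the second. Each node then has at least of order $n^\beta$ companions whose connection probabilities are within $O(n^{-1/2})$ of its own. The **critical order** is
$$k^*=\lfloor1/\beta\rfloor+1 .$$
It equals $2$ for block-constant systems and $3$ for Lipschitz systems.

## 3 The order of dependence among graphs

**Definition 4** (Independence and circuits). Disjoint sets of layers $B_1,\dots,B_r$ are *independent* if
$$\mathbf W_{B_1\cup\dots\cup B_r}(x,y)=\bigotimes_\ell\mathbf W_{B_\ell}(x,y)\tag{1}$$
for all $x,y$. They form a *circuit* if they are not independent but any $r-1$ of them are. A system is *nondegenerate* if, whenever (1) fails somewhere, for every $x$ it fails for some $y$.

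Independence is thus conditional on the latent positions, as in [1]. Nondegeneracy says that every node takes part in each dependence.

Call a partition of the layers into *groups* $k$-wise independent if every family of at most $k$ groups is independent.

**Lemma 1.** *Start from single layers, and repeatedly merge the members of a circuit of at most $k$ current groups. Whatever choices are made, the result is the unique finest $k$-wise independent partition, denoted $\mathcal P_k$.*

*Proof.* The final partition is $k$-wise independent, because every dependent family contains a circuit. Let $\mathcal P$ be any $k$-wise independent partition, and suppose that the current partition refines it. A circuit of size at most $k$ that meets several groups of $\mathcal P$ splits into proper subfamilies. Each subfamily is independent, and their unions are independent of one another, which contradicts dependence. Hence every merge stays inside a group of $\mathcal P$. ∎

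**Definition 5** (Order-$k$ part). The order-$k$ part of $\mathbf W$ is
$$\mathbf W^{[k]}=\bigotimes_{B\in\mathcal P_k}\mathbf W_B .$$

We have $\mathbf W^{[d]}=\mathbf W$. For $k\ge2$, the systems $\mathbf W$ and $\mathbf W^{[k]}$ have the same marginal graphons and the same graphon mutual information matrix. Their total correlations differ by $\sum_{B\in\mathcal P_k}\mathcal H(\mathbf W_B)-\mathcal H(\mathbf W)$, which is positive unless the systems coincide.

**Remark 1.** If the $d$ layers form a circuit, then $\mathrm{DTC}=(d-1)\mathrm{TC}$. Hence $d>k^*$ exactly when $\beta\,\mathrm{DTC}>\mathrm{TC}$. For block models this is the synergy condition $\Omega<0$.

## 4 Estimation of multivariate graphon information-theoretic measures without node labels

### 4.1 Dependence up to the critical order

**Theorem 1.** *Let $\mathbf W$ be nondegenerate and either block-constant ($k^*=2$) or monotone Lipschitz ($k^*=3$).*

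*(a) A randomized polynomial-time algorithm whp finds $\mathcal P_{k^*}$ and aligns each of its groups. It estimates $\mathcal H(\mathbf W^{[k^*]}_S)$ consistently for every $S\subseteq[d]$.*

*(b) In time $n^{O(\log n)}$ the same holds with $d$ in place of $k^*$. Thus all joint entropies of $\mathbf W$ are estimated consistently.*

The algorithm uses $\mathbf W$ only through finitely many tuning constants, including the direction of monotonicity of each layer. The exponent of its running time depends on these constants. Since the alignment is exact, any estimator designed for matched data can then be applied within a group.

The algorithm needs two preliminary estimates. For an aligned set of layers $B$ and $\omega\in\{0,1\}^B$, put
$$X_{ij}=\mathbf 1\{A^B_{ij}=\omega\},\qquad \Theta=\mathbb E[X\mid\xi],\qquad Z=X-\Theta,$$
all with zero diagonal. We require polynomial-time estimates with the following properties whp.

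- **(E1)** A symmetric $\widehat\Theta$ with zero diagonal and entries in $[0,1]$, such that $E=\Theta-\widehat\Theta$ satisfies $\max|E_{ij}|=o(1)$ and $\|E\|_F^2\le Cn$.
- **(E2)** Labels $z_i\in\mathbb Z^2$ such that $\sum_i|z_i-z_i^*|^2\le Cn$. Here $z^*$ depends only on $\xi$, is common to all $B$, and divides the nodes into at most $Cn/m$ *cells* of size at most $m\asymp n^\beta$.

**Proposition 1.** *Let $\mathbf W$ be nondegenerate. Let $B_1,\dots,B_r$, $r\ge2$, be disjoint sets of layers, each aligned, of which any $r-1$ are independent. Given (E1), one can whp decide whether they form a circuit, and if so align their union, in time $n^{O(\log n)}$. Given also (E2), polynomial time suffices when $r\le k^*$.*

*Proof.* See Appendix I.A.

*Proof of Theorem 1.* Lemma 3 in Appendix II supplies (E1) and (E2). Run the procedure of Lemma 1, testing families in increasing order of size and restarting after each merge. Every tested family then satisfies the hypothesis of Proposition 1. There are finitely many possible families, so whp all tests succeed.

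For $S$ inside a group, average $-\sum_\omega\widehat\Theta_{ij}\log\widehat\Theta_{ij}$ over pairs, using the estimates for $B=S$. By (E1) and the law of large numbers, this converges in probability to $\mathcal H(\mathbf W_S)$. For general $S$, use $\mathcal H(\mathbf W^{[k]}_S)=\sum_{B\in\mathcal P_k}\mathcal H(\mathbf W_{S\cap B})$. ∎

### 4.2 Dependence above the critical order

We now compare $\mathbf W$ with the system that Theorem 1(a) recovers, using the low-degree framework [19]. Our algorithm begins by sorting degrees, a step that polynomials of small degree need not be able to imitate. We therefore give the polynomials the latent positions at a high resolution.

Fix $\gamma\ge1-\beta$. Cut $[0,1]$, or each block in the block-constant case, into $\lceil n^\gamma\rceil$ equal intervals. *Tag* each node of each layer with the interval containing its position. If $\mathbf W$ is positive and $\gamma>1-\beta$, moving a node to an adjacent interval of its block changes the law of a layer by $o(1)$ in total variation. Such tags are more accurate than any estimate from that layer.

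**Theorem 2.** *Let $\mathbf W$ be positive and either block-constant or $\alpha$-Hölder. Let $k\ge k^*$ and $1-\beta\le\gamma<1-1/k$. There is $c>0$ such that, for large $n$,*
$$\big|\mathbb E_{\mathbf W}f-\mathbb E_{\mathbf W^{[k]}}f\big|\le n^{-c}\sqrt{\operatorname{Var}_{\mathbf W^{[k]}}f}$$
*for every polynomial $f$ of degree at most $c\log^2n$ in the observed adjacency entries. The coefficients of $f$ may be arbitrary functions of the tags, and the layers within each group of $\mathcal P_k$ may be given aligned.*

*Proof.* See Appendix I.B.

The range of $\gamma$ is nonempty exactly when $k\ge k^*$. Theorems 1 and 2 therefore meet with no gap in the order. A barrier at degree $\log^2n$ together with an algorithm of running time $n^{O(\log n)}$ is also what occurs for planted clique.

**Remark 2.** Theorem 2 concerns a specified class of tests. Such bounds are standard evidence against all polynomial-time algorithms, but they do not prove that none exists, and some general forms of the low-degree conjecture are false [20].

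### 4.3 Graph features

A common way to compare unaligned graphs is to compute features of each, such as motif counts or eigenvalues. The next theorem shows that this misses synergy, however much computation is allowed.

**Theorem 3.** *Let $\mathbf W$ be positive, and suppose that any $k\ge2$ of its layers are independent. Let $F_\ell$ be an arbitrary function of the $\ell$th observed layer taking at most $2^b$ values, $b\ge1$. The laws of $(F_1,\dots,F_d)$ under $\mathbf W$ and under $\bigotimes_\ell\mathbf W_{\{\ell\}}$ are at total variation distance at most*
$$Cb\,(b/n^2)^{(k-1)/2}\quad\text{if $\mathbf W$ is block-constant},\qquad Cb\,(b/n)^{(k-1)/4}\quad\text{if $\mathbf W$ is Lipschitz}.$$

*Proof.* See Appendix I.C.

For $k=2$ the distance vanishes when $b=o(n^{2/3})$ and $b=o(n^{1/5})$, respectively. In contrast, for two correlated Erdős–Rényi graphs one bit per graph gives a nonvanishing distance: record whether the edge count exceeds its mean.

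## 5 Synergy, redundancy and multiplex graph structure

**Example 1** (Noisy `xor`). Let $A^{(1)},A^{(2)}$ be independent copies of $G(n,1/2)$. Let $A^{(3)}$ be their `xor`, with each entry flipped with probability $\eta\in(0,1/2)$. The total correlation approaches $\log2$ as $\eta\to0$. Nevertheless $\mathcal P_2$ consists of single layers, so low-degree polynomials and short features cannot tell these graphs from three independent ones. Positivity matters here, since at $\eta=0$ the three edge counts have an even sum.

**Example 2** (Redundancy exposes synergy). Keep the marginals of $A^{(1)}$ and $A^{(2)}$, but give them any fixed nonzero edge correlation. The third layer is still independent of each of them. Now the first two layers can be aligned, and together they form a circuit of size two with the third. All three are aligned in polynomial time.

**Example 3** (Three layers versus four). Let $W(x,y)=(1+x+y)/4$, let $0<\kappa<4^{-d}$, and set
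$$\mathbf W(x,y)(\omega)=\prod_{\ell=1}^dW(x,y)^{\omega_\ell}\big(1-W(x,y)\big)^{1-\omega_\ell}+\kappa(-1)^{\omega_1+\dots+\omega_d}.\tag{2}$$
The layers form a circuit. For $d=3$ they can be aligned in polynomial time, although their graphon mutual information matrix is diagonal. For $d\ge4$, Theorem 2 applies.

**Example 4** (Every critical order occurs). For each $\alpha\in(1/2,1)$, Appendix II.C constructs an $\alpha$-Hölder graphon $W$ with values in $[1/4,3/4]$ for which single layers admit (E1) and (E2). With this $W$ in (2), Proposition 1 aligns the layers in polynomial time when $d\le k^*$, and Theorem 2 applies when $d>k^*$.

## 6 Conclusion

When node labels are missing, the dependence in a multiplex graph splits at a critical order. The part $\mathbf W^{[k^*]}$ can be recovered in polynomial time. The remainder can be recovered in quasi-polynomial time but is invisible to low-degree tests. Short features detect no dependence at all among pairwise independent layers. It remains open to derive the hardness by reduction from a standard problem, to find the sharp number of bits in Theorem 3, and to treat sparse graphs.

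## References

[1] A. Skeja and S. C. Olhede. Quantifying multivariate graph dependencies: theory and estimation for multiplex graphs. arXiv:2405.14482, 2024.

[2] S. Chandna, S. Janson and S. C. Olhede. Edge coherence in multiplex networks. Preprint, 2022.

[3] F. Rosas, P. Mediano, M. Gastpar and H. Jensen. Quantifying high-order interdependencies via multivariate extensions of the mutual information. *Phys. Rev. E* 100, 2019.

[4] C. Mao, Y. Wu, J. Xu and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313, 2022.

[5] J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266, 2023.

[6] Y. Zhang. Consistent polynomial-time unseeded graph matching for Lipschitz graphons. arXiv:1807.11027, 2018.

[7] L. Vassaux and L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. Preprint, 2025.

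[8] T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450, 2026.

[9] B. Even and L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. arXiv:2512.00610, 2025.

[10] J. Ding, H. Du and Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. Preprint, 2023.

[11] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[12] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures Algorithms* 13, 1998.

[13] M. Leordeanu and M. Hebert. A spectral technique for correspondence problems using pairwise constraints. *ICCV*, 2005.

[14] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

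[15] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4, 1999.

[16] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19, 2010.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68, 2004.

[18] S. Chan and E. Airoldi. A consistent histogram estimator for exchangeable graph models. *ICML*, 2014.

[19] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[20] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. Preprint, 2025.

[21] E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly* 111, 2004.

[22] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

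# Appendices

## I Proofs

### I.A Proof of Proposition 1

Condition on $\xi$ and, for the analysis, name the nodes by their true labels. A *tuple* $\mathbf i=(i_1,\dots,i_r)$ selects one node for each $B_\ell$. It is *true* if its coordinates are equal, in which case we identify it with that node. Otherwise it is *false*.

Fix $\omega=(\omega_1,\dots,\omega_r)$ with $\omega_\ell\in\{0,1\}^{B_\ell}$. Let $Z^\ell,E^\ell,z^\ell$ be the objects of Section 4.1 for $(B_\ell,\omega_\ell)$. Define
$$M(\mathbf i,\mathbf j)=\prod_\ell Z^\ell_{i_\ell j_\ell},\qquad \widehat M(\mathbf i,\mathbf j)=\prod_\ell(Z^\ell+E^\ell)_{i_\ell j_\ell}.$$
The matrix $\widehat M$ is computable, and $\widehat M-M$ is uniformly $o(1)$.

By $(r-1)$-wise independence, $M(\mathbf i,\mathbf j)$ has mean zero unless all pairs $\{i_\ell,j_\ell\}$ coincide. For true tuples $i\ne j$ its mean is $\kappa_\omega(\xi_i,\xi_j)$, where $\kappa_\omega$ is the left side of (1) minus the right side, evaluated at $\omega$.

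In Steps 1 and 2, suppose that the sets form a circuit. By nondegeneracy and compactness, there are $\kappa_0>0$ and finitely many triples $(\omega,U,V)$ with the following properties. The sets $U,V$ are intervals of positive length, the intervals $U$ cover $[0,1]$, and $\kappa_\omega$ has constant sign and modulus at least $\kappa_0$ on $U\times V$.

The algorithm tries every $\omega$. We fix one triple and identify $U,V$ with the sets of nodes they contain, which whp have size at least $cn$. The *score* of $\mathbf i$ against a set $S$ of tuples is
$$\Big|\frac1{|S|}\sum_{\mathbf u\in S}\widehat M(\mathbf i,\mathbf u)\Big| .$$
We say that $\mathbf i$ *passes* $S$ if its score is at least $\kappa_0/2$.

#### Step 1: a partial matching

Assume (E2) and $r\le k^*$, so that $m^{r-1}=O(n)$. Fix $\theta>0$. We list, in polynomial time, sets of at most $n$ tuples. Whp one of them contains all but $\theta n$ true tuples of $U$, or all but $\theta n$ true tuples of $V$.

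*The procedure.* It uses constants $\tau,L,s$, chosen in that order. For every pair $S_1,S_2$ of sets of $s$ tuples, do the following.

1. Take as *candidates* the tuples that pass $S_1$ or $S_2$ and whose labels $z^\ell_{i_\ell}$ are within $2L$ of one another.
2. Restrict $\widehat M$ to the current candidates. Stop if its norm is below $\tau n$.
3. Take a unit eigenvector $v$ whose eigenvalue has largest modulus. Select a candidate $\mathbf i$ with probability $v_{\mathbf i}^2$. Remove every candidate $\mathbf j$ with $j_\ell=i_\ell$ for some $\ell$, and return to 2.

The output of a run is the set of selected tuples, of which there are at most $n$. We analyse a run in which $S_1\subset U$ and $S_2\subset V$ consist of true tuples chosen as a function of $\xi$. Call these nodes *seeds*.

A node $i$ is *bad* if it is a seed, or if for some $\ell$ either $|z_i^\ell-z_i^*|>L$ or $\sum_j(E^\ell_{ij})^2>L^2$. By (E1) and (E2) there are at most $\eta n$ bad nodes, where $\eta=C/L^2$. Let $\mathcal G$ be the set of initial candidates containing no bad node. Let $N$ have entries $\kappa_\omega(\xi_i,\xi_j)$ at distinct true tuples and zero elsewhere.

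Put $\varepsilon=8e^{-s\kappa_0^2/32}$, with $s$ large enough that $\varepsilon\le1$. We claim that whp
$$\|(\widehat M-N)_{\mathcal G\times\mathcal G}\|\le\big(C_L\sqrt\varepsilon+o(1)\big)n,\tag{3}$$
where $C_L$ does not depend on $s$.

*A superset of $\mathcal G$.* Call a tuple of any length *local* if it avoids the seeds and its labels $z^*$ are within $4L$ of one another. The *type* of a non-seed node $i$ is the array of the $Z^\ell_{iu}$, over all $\ell$ and all seeds $u$, rounded to a fixed grid in $[-1,1]$ of mesh at most $\kappa_0/(12r)$. There are $O(1)$ types.

Let $\Pi$ be the set of local $r$-tuples whose score against $S_1$ or $S_2$, computed from these rounded values, is at least $\kappa_0/3$. Then $\mathcal G\subseteq\Pi$. Moreover, $\Pi$ depends only on $\xi$ and the edges at the seeds, so it is independent of the remaining edges.

Fix the types of all coordinates but one. By Hoeffding's inequality, a given node in the remaining coordinate produces a rounded score of at least $\kappa_0/3$ with probability at most $\varepsilon/2$. These events are independent over nodes. Hence whp at most $\varepsilon m$ nodes of any cell do so, for all choices of coordinate and types. In the same way, whp at most $\varepsilon n$ true tuples of $U\cup V$ pass neither seed set.

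Split the nodes of each cell and type into *chunks* of size $p=\lceil\log n\rceil$, leaving at most one smaller chunk. Each cell has at most $2m/p$ chunks. At most $2\varepsilon m/p$ of them complete given types to a score of at least $\kappa_0/3$. Thus $\Pi$ is a union of products of chunks satisfying the hypotheses of Lemma 2 (Appendix II.A), with
$$h=2(8L+1)^2m/p,\qquad K=Cn/m .$$
The set of all local tuples of a given length satisfies the same hypotheses with $\varepsilon=1$.

*The noise.* For nonempty $T\subseteq[r]$, let $M^T$ be the matrix with entries $\prod_{\ell\in T}Z^\ell_{i_\ell j_\ell}$ on local tuples indexed by $T$. Call an entry *crossed* if $(i_\ell,j_\ell)=(j_{\ell'},i_{\ell'})$ for some $\ell\ne\ell'$. Each row and column has at most $C_Lm^{|T|-2}$ crossed entries, which bounds their contribution to the norm.

Classify the other entries by the partition of $T$ according to equality of the ordered pairs $(i_\ell,j_\ell)$. A partition into $q$ parts gives a matrix of the form in Lemma 2, with one variable $\prod_{\ell\in J}Z^\ell_e$ for each part $J$. These variables are centred unless $J=[r]$. In that case we centre them by subtracting $N$. Each partition therefore contributes at most $C_L\sqrt{nm^{q-1}}$, and so
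$$\|M^T\|\le C_L\sqrt{nm^{|T|-1}}\qquad(T\ne[r]).\tag{4}$$
For $T=[r]$ and the partition into singletons, apply Lemma 2 to $\Pi$ instead. This gives
$$\|(M-N)_{\Pi\times\Pi}\|\le C_L\Big(\sqrt{\varepsilon nm^{r-1}}+\sqrt{nm^{r-2}}+m^{r-2}\Big).\tag{5}$$

*The centring error.* On $\mathcal G$, the matrix $\widehat M-M$ is the sum over nonempty $T$ of the matrices with entries
$$\prod_{\ell\in T}E^\ell_{i_\ell j_\ell}\prod_{\ell\notin T}Z^\ell_{i_\ell j_\ell}.$$
For $T=[r]$, the Frobenius norm is at most $L^r|\Pi|^{1/2}\le C_L\sqrt{\varepsilon nm^{r-1}}$.

Otherwise, factor the matrix through the intermediate index $(\mathbf j_T,\mathbf i_{T^c})$. The first factor is block diagonal in $\mathbf i_{T^c}$. Each block has at most $\varepsilon(hp)^{|T|}$ rows of length at most $L^{|T|}$, so this factor has norm at most $C_L\sqrt{\varepsilon m^{|T|}}$. The second factor is block diagonal in $\mathbf j_T$, and its blocks are submatrices of $M^{T^c}$. By (4), the product has norm at most $C_L\sqrt{\varepsilon nm^{r-1}}$. Together with (5), this proves (3).

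*The selections.* Write the bound in (3) as $\varepsilon'n$. In any round, let $v_F$ be the restriction of $v$ to false tuples of $\mathcal G$, and let $v_B$ be its restriction to tuples outside $\mathcal G$. The rows of $N$ at false tuples vanish. Since the eigenvalue $\lambda$ has modulus equal to the norm, the eigenvector equation gives
$$|\lambda|\,\|v_F\|\le\varepsilon'n+|\lambda|\,\|v_B\|,\qquad\text{hence}\qquad\|v_F\|^2\le2(\varepsilon'/\tau)^2+2\|v_B\|^2 .$$
At most $r\eta n$ selections fall outside $\mathcal G$, because each uses up a bad node in some coordinate. By Azuma's inequality, whp the total number of false selections is at most
$$\big(2(\varepsilon'/\tau)^2+3r\eta+o(1)\big)n .$$
Each false selection removes at most $r$ true tuples, and a true selection removes no other true tuple.

Let $U'\subseteq U$ and $V'\subseteq V$ be the true tuples of $\mathcal G$ that survive to the end. Then
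$$\kappa_0\sqrt{|U'||V'|}-1\le\|N_{U'\times V'}\|\le(\tau+\varepsilon')n .$$
Take $\tau=\theta\kappa_0/6$. If $\varepsilon'\le\tau$, one of $U',V'$ has size at most $\theta n/2$. Now take $L$ large and then $s$ large, so that $\varepsilon'\le\tau$ and at most $\theta n/2$ true tuples of $U\cup V$ lie outside $\mathcal G$ or are removed by false selections. This completes Step 1.

#### Step 2: a list containing the true matching

Let $t=\lceil C_1\log n\rceil$. Call a set of $t$ true tuples of $V$ *sharp* if every true tuple of $U$ passes it and no false tuple does. By (E1), it suffices that the scores computed with $M$ are at least $3\kappa_0/4$ on $U$ and at most $\kappa_0/4$ on false tuples.

For fixed $\mathbf i$, the variables $M(\mathbf i,u)$ are independent over nodes $u$ not in $\mathbf i$, and they vanish for the other $u$. By Hoeffding's inequality, a fixed set violates this sufficient condition with probability at most $2n^re^{-2c_1t}$, where $c_1>0$ depends only on $\kappa_0$. For large $C_1$, Markov's inequality shows that whp all but a fraction $e^{-c_1t}$ of the $t$-subsets of $V$ are sharp.

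Suppose that a set $\mathcal M$ of at most $n$ tuples contains all but $\theta n$ true tuples of $V$. For small $\theta$, it contains a fraction at least $e^{-c_1t/2}$ of the $t$-subsets of $V$. A uniform $t$-subset of $\mathcal M$ is therefore sharp with probability at least
$$\tfrac12e^{-c_1t/2}\binom{|V|}t\Big/\binom nt\ge n^{-C}.$$
Draw $n^{C+1}$ such subsets. For each, add to the list the set of tuples that pass it, provided that there are at most $n$. Whp one of the added sets contains all of $U$ and no false tuple. The same holds with $U$ and $V$ exchanged.

Apply this operation to the whole list from Step 1, and then once more. In either outcome of Step 1, the list now has a member containing $U$ and no false tuple. As finitely many intervals $U$ cover $[0,1]$, the true matching is a union of boundedly many members. We form all such unions.

If Step 1 is unavailable, we instead try all $t$-sets of tuples. This takes time $n^{O(\log n)}$ and uses only (E1).

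#### Step 3: verification

A *matching* is a set $\mathcal M$ of $n$ tuples, no two of which agree in any coordinate. Restrict the matrices to $\mathcal M$, and accept $\mathcal M$ if
$$\max_\omega\ n^{-2}\sum_{\mathbf k\in\mathcal M}\big|(\widehat M^2)(\mathbf i,\mathbf k)\big|\ge\tau_0\qquad\text{for every }\mathbf i\in\mathcal M.\tag{6}$$
Replacing $\widehat M$ by $M$ changes the left side by $o(1)$. By Hoeffding's inequality, whp, uniformly over tuples $\mathbf i$ and nodes $k$ not in $\mathbf i$,
$$\frac1n\sum_{j=1}^nM(\mathbf i,j)M(j,k)=\begin{cases}\int\kappa_\omega(\xi_i,y)\kappa_\omega(y,\xi_k)\,dy+o(1),&\mathbf i=i\text{ true},\\ o(1),&\mathbf i\text{ false}.\end{cases}\tag{7}$$

For a circuit, the function
$$x\mapsto\max_\omega\int\Big|\int\kappa_\omega(x,y)\kappa_\omega(y,x')\,dy\Big|\,dx'$$
is positive, because for some $\omega$ the inner integral is positive at $x'=x$. It is continuous or takes finitely many values, so it is bounded below. The true matching is thus accepted whp if $\tau_0$ is small.

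Now let $F$ be the set of false tuples in a fixed matching. For fixed signs $a,a'$, consider
$$\sum_{\mathbf i\in F,\ \mathbf j\in\mathcal M}a_{\mathbf i}a'_{\mathbf j}M(\mathbf i,\mathbf j).$$
Its mean is $O(n)$, since each false row has at most one entry with nonzero mean. Each edge vector $A_e$ affects at most $2r$ terms. By the bounded differences inequality and a union bound over $e^{O(n\log n)}$ choices, whp all these sums are $o(n^2)$, uniformly over matchings and signs.

It follows that $\sum_{\mathbf i\in F}|M^2(\mathbf i,\mathbf k)|=o(n^2)$ for every $\mathbf k$. Summing (6) over $F$ shows that an accepted matching has $|F|=o(n)$. But then, by (7), the left side of (6) is $o(1)$ at any false tuple. Hence $F$ is empty.

If the $B_\ell$ are independent, all means vanish, and the same union bound with $F=\mathcal M$ shows that no matching is accepted. We therefore report a circuit exactly when some listed matching is accepted, and return that matching. ∎

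### I.B Proof of Theorem 2

Let $B_1,\dots,B_q$ be the groups of $\mathcal P_k$. Put $r=k+1$ and $D=\lfloor c\log^2n\rfloor$. Centre $f$ under $\mathbf W^{[k]}$ and average it over the random relabellings. Averaging preserves both means and does not increase the variance. Given $\xi$, the result is a polynomial of degree at most $D$ in the aligned entries. It is invariant under relabelling any one group by a tag-preserving permutation.

We work in $L^2$ of the law under $\mathbf W^{[k]}$ given $\xi$, which is a product over groups and pairs. Let $\mathsf P_\ell$ be the orthogonal projection onto the invariant functions of group $\ell$, and put $\mathsf P=\bigotimes_\ell\mathsf P_\ell$. For each pair $e$, complete the constant $1$ to an orthonormal basis $\{1,\chi^\ell_{e,a}\}$ of the functions of $A_e^{B_\ell}$. By positivity these functions are uniformly bounded.

The likelihood ratio of $\mathbf W$ is $\prod_e(1+\phi_e)$. By $k$-wise independence, $\phi_e$ is a combination, with bounded coefficients, of at most $2^d$ products $\prod_{\ell\in T}\chi^\ell_{e,a_\ell}$ with $|T|\ge r$. Since $f$ has degree at most $D$, the difference of its conditional means is
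$$\langle f,\mathsf PL\rangle,\qquad L=\sum_{1\le|H|\le D}\ \prod_{e\in H}\phi_e,$$
where $H$ ranges over sets of pairs. By Cauchy–Schwarz, it suffices to show that $\mathbb E\|\mathsf PL\|^2\le n^{-2c}$.

Always $\|L\|^2\le(Cn^2)^D$. Outside an event of probability $e^{-n^{\Omega(1)}}$, every tag is carried by at least $m\asymp n^{1-\gamma}$ nodes. The exceptional event contributes negligibly, so we assume this lower bound.

#### Step 1: one group

Fix $\ell$ and drop it from $\chi$. Let $H$ have node set $V$, with $|V|=v\le2D$ and no isolated nodes, and let $\chi_H=\prod_{e\in H}\chi_{e,a_e}$. We claim that
$$\|\mathsf P_\ell\chi_H\|^2\le C^{|H|}(v/m)^v.\tag{8}$$

Choose disjoint sets $N_u$, $u\in V$, of $m'=\lfloor m/v\rfloor-1$ nodes each, such that $N_u$ avoids $V$ and its nodes carry the tag of $u$. Let $\sigma$ exchange each $u\in V$ with a uniform element of $N_u$.

Write $\mu_e$ for the law of $A_e^{B_\ell}$. Since $\gamma\ge1-\beta$, we have $|\mu_{\sigma e}-\mu_e|\le Cn^{-1/2}$. Put $\nu_e=\chi_{e,a_e}\mu_e$ for $e\in H$ and $\nu_e=\mu_e$ otherwise, and define
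$$g_\sigma=\prod_e\frac{\nu_{\sigma e}(A_e^{B_\ell})}{\mu_e(A_e^{B_\ell})}.$$
Relabelling by $\sigma$ shows that $g_\sigma$ and $\chi_H$ have the same inner product with every invariant function. Therefore
$$\|\mathsf P_\ell\chi_H\|^2\le\|\mathbb E_\sigma g_\sigma\|^2=\mathbb E_{\sigma,\sigma'}\prod_eJ_e,\qquad J_e=\sum_\omega\frac{\nu_{\sigma e}(\omega)\,\nu_{\sigma'e}(\omega)}{\mu_e(\omega)},$$
where $\sigma'$ is an independent copy of $\sigma$. There are three cases.

- If neither $\sigma e$ nor $\sigma'e$ lies in $H$, then $J_e=1+\sum(\mu_{\sigma e}-\mu_e)(\mu_{\sigma'e}-\mu_e)/\mu_e=1+O(1/n)$. At most $2vn$ of these factors differ from $1$, so their product is at most $C^v$.
- If only $\sigma e$ lies in $H$, then $J_e=\sum\nu_{\sigma e}(\mu_{\sigma'e}-\mu_e)/\mu_e=O(n^{-1/2})$. It vanishes when $\sigma'e=e$. The same holds with $\sigma$ and $\sigma'$ exchanged.
- If both lie in $H$, then $J_e=O(1)$.

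At most $2|H|$ pairs fall in the last two cases.

Let $R=\{u\in V:\sigma u\ne\sigma'u\}$. For $u\in R$, the node $\sigma u$ lies outside $V$ and is fixed by $\sigma'$. Hence every edge $e_0\in H$ meeting $R$ yields two pairs of the second kind, namely $\sigma e_0$ and $\sigma'e_0$. If both ends of $e_0$ lie in $R$, these factors vanish. If there is no such edge, at least $|R|$ edges of $H$ meet $R$. In both cases, using $v\le2|H|$,
$$\Big|\prod_eJ_e\Big|\le C^{|H|}n^{-|R|}.$$
Finally $\mathbb E\,n^{-|R|}\le(1/m'+1/n)^v$, which proves (8).

#### Step 2: all groups

Expand $L$ in the product basis. Each term is a graph whose edges are decorated by the choices $(T,(a_\ell))$. Listing its nodes as $x_1<\dots<x_v$ gives a decorated *pattern* $F$ on $[v]$. Let $F_\ell$ consist of the edges whose set $T$ contains $\ell$, and let $V_\ell$ be its node set. Every node of $F$ lies in at least $r$ of the sets $V_\ell$. We have $L=\sum_FL_F$, where
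$$L_F=\sum_{x_1<\dots<x_v}c_F(\mathbf x)\bigotimes_\ell\chi^\ell_{\mathbf x(F_\ell)},\qquad|c_F(\mathbf x)|\le C^{|F|},$$
and $|F|$ is the number of edges.

For increasing $\mathbf y,\mathbf y'\in[n]^{V_\ell}$, put
$$\Gamma_\ell(\mathbf y,\mathbf y')=\big\langle\mathsf P_\ell\chi^\ell_{\mathbf y(F_\ell)},\chi^\ell_{\mathbf y'(F_\ell)}\big\rangle,$$
and set $\Gamma_\ell=0$ at other arguments. Let $\delta_\ell=C^{|F|}(2D/m)^{|V_\ell|}$. By (8), $|\Gamma_\ell|\le\delta_\ell$. By (8) and Bessel's inequality, $\sum_{\mathbf y'}\Gamma_\ell(\mathbf y,\mathbf y')^2\le\delta_\ell$. With $\theta=(k(1-\gamma)-1)/3>0$, it follows that
$$\sum_{\mathbf y,\mathbf y'}|\Gamma_\ell|^r\le n^{|V_\ell|}\delta_\ell^{\,k}\le C^{|F|}n^{-2\theta|V_\ell|}.$$

We use the generalized Hölder inequality of [21]. It states that if each $u\in[v]$ lies in at least $r$ of the sets $V_\ell$, then for a finite set $\mathcal X$ and nonnegative functions $\psi_\ell$ on $\mathcal X^{V_\ell}$,
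$$\sum_{\mathbf x\in\mathcal X^v}\prod_\ell\psi_\ell(\mathbf x_{V_\ell})\le\prod_\ell\Big(\sum\psi_\ell^r\Big)^{1/r}.$$
Take $\mathcal X=[n]^2$. Since $\sum_\ell|V_\ell|\ge rv$,
$$\|\mathsf PL_F\|^2\le C^{|F|}\sum_{\mathbf x,\mathbf x'}\prod_\ell|\Gamma_\ell(\mathbf x_{V_\ell},\mathbf x'_{V_\ell})|\le C^{|F|}n^{-2\theta v}.$$

#### Step 3: summation

With $t=\min(1,D/v^2)$,
$$\sum_{j\le D}\binom{v^2}jC^j\le t^{-D}(1+Ct)^{v^2}\le e^{(C+2)v\sqrt D}.$$
Summing over patterns gives
$$\|\mathsf PL\|\le\sum_{v\ge2}\big(e^{C\sqrt D}n^{-\theta}\big)^v .$$
For small $c$ this is at most $2n^{-\theta}$, which proves the theorem. ∎

### I.C Proof of Theorem 3

Condition on $\xi$ and put $r=k+1$. Because of the random relabelling, $F_\ell$ is generated from $A^{(\ell)}$ by a permutation-invariant Markov kernel, independently over $\ell$.

#### Step 1: interpolation

Let $p_e$ be the law of $A_e$, and let $q_e$ be the product of its marginals. By positivity there is a constant $\rho<1$ such that $p_e=(1-\rho)q_e+\rho p'_e$ for probability vectors $p'_e$. The vectors $p'_e$ and $q_e$ have the same marginals on any $k$ layers.

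For $t\in[0,1]$, let $S_t$ contain each pair independently with probability $t$. Draw $A_e$ from $p_e'$ on $S_t$ and from $q_e$ elsewhere. Let $\Lambda_t$ be the resulting law of $(F_1,\dots,F_d)$. We must compare $\Lambda_0$ with $\Lambda_\rho$.

The derivative $\dot\Lambda_t$ is a sum over pairs $e$, in which the law of $A_e$ is replaced by $p'_e-q_e$. Fix $e$ and $S=S_t\setminus\{e\}$. Let $\chi^\ell_e$ be $A_e^{(\ell)}$ standardized to mean zero and variance one. Define the single-layer quantities
$$\mu_\ell=\mathbb E\big[\chi_e^\ell\mid F_\ell,A_S^{(\ell)}\big],\qquad\iota_e^\ell(S)=\mathbb E\,\mu_\ell^2 .$$
Given $A_S$ and $A_e=\omega$, the layers are independent. Bayes' rule gives
$$\mathbb P\big(F_\ell=y\mid A_S^{(\ell)},A_e^{(\ell)}=\omega_\ell\big)=\mathbb P\big(F_\ell=y\mid A_S^{(\ell)}\big)\big(1+\mu_\ell\,\chi_e^\ell(\omega_\ell)\big),$$
with $\mu_\ell$ evaluated at $F_\ell=y$.

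Multiply over $\ell$ and integrate against $p'_e-q_e$. Terms involving at most $k$ layers cancel. Since the $\mu_\ell$ are bounded,
$$\|\dot\Lambda_t\|_1\le C\sum_e\sum_{|T|=r}\mathbb E\prod_{\ell\in T}|\mu_\ell|,$$
where $A_e\sim q_e$ in the expectation.

Given $S$, any $k$ of the $\mu_\ell$ are independent. Apply Cauchy–Schwarz to one factor and the product of the other $k$. This bounds the conditional expectation by $\prod_{\ell\in T}\iota_e^\ell(S)^{1/2}$, so
$$\|\dot\Lambda_t\|_1\le C\sum_\ell\sum_e\mathbb E\big[\iota_e^\ell(S_t\setminus\{e\})^{r/2}\big].\tag{9}$$

#### Step 2: the total information about single edges

Fix a layer and drop $\ell$. The function $\iota_e(S)$ is nondecreasing in $S$. Put $\rho'=\rho^{1/r}$ and $\bar\iota_e=\mathbb E\,\iota_e(S_{\rho'}\setminus\{e\})$.

For $t\le\rho$, the set $S_t$ can be coupled to lie in the intersection of $r$ independent copies of $S_{\rho'}$. By monotonicity and Jensen's inequality, each expectation in (9) is at most $\bar\iota_e^{\,r/2}$.

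Pinsker's inequality gives $\iota_e(S)\le C\,I(A_e;F\mid A_S)$. Reveal the pairs at independent uniform times. The chain rule and the bound $I(A;F)\le b\log2$ give
$$(1-\rho')\sum_e\bar\iota_e\le\sum_e\int_0^1\mathbb E\,\iota_e(S_t\setminus\{e\})\,dt\le Cb.\tag{10}$$
Thus the conditional total variation distance is at most
$$Cb\,\max_{\ell,e}\big(\bar\iota^{\,\ell}_e\big)^{(k-1)/2}.$$

#### Step 3: symmetry

For a block-constant system, $\bar\iota_e$ is invariant under block-preserving permutations. Outside an exponentially unlikely event, every orbit contains at least $cn^2$ pairs. Then (10) gives $\bar\iota_e\le Cb/n^2$.

For a Lipschitz system we may assume $b\le n$. Put $\delta=b^{1/4}n^{-3/4}$. Let $\sigma$ exchange the ends of $e$ with two other nodes, each within latent distance $\delta$ of the end it replaces. By invariance of the kernel, $\iota_{\sigma e}(\sigma S)$ equals $\iota_e(S)$ computed at the permuted positions. The laws of the layer at the original and permuted positions are at squared Hellinger distance at most $Cn\delta^2$.

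The quantity $\iota_e(S)$ is the $\chi^2$-divergence of the joint law of $A_e$ and $(F,A_S)$ from the product of their laws. The likelihood ratio is bounded, so this divergence is comparable to the squared Hellinger distance. Data processing and the triangle inequality give
$$\bar\iota_e\le C\big(\bar\iota_{\sigma e}+n\delta^2\big).$$
Outside an event of probability $ne^{-cn^{1/4}}$, every $e$ has at least $c(n\delta)^2$ such images $\sigma e$. Averaging over them and using (10),
$$\bar\iota_e\le C\big(b/(n\delta)^2+n\delta^2\big)\le C\sqrt{b/n}.$$
In both cases, averaging over $\xi$ completes the proof. ∎

## II Background and auxiliary results

### II.A A norm bound without logarithms

**Lemma 2.** *Let the vectors $(Y_e^1,\dots,Y_e^q)$ be independent over pairs $e$, with centred coordinates in $[-2,2]$. Split at most $n$ nodes into chunks of size at most $p=\lceil\log n\rceil$, and let $\Sigma$ be a set of $q$-tuples of chunks. Suppose that $\varepsilon\le1\le K$ and that:*

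- *$|\Sigma|\le\varepsilon Kh^q$;*
- *for each nonempty $T\subsetneq[q]$, at most $\varepsilon h^{|T|}$ members of $\Sigma$ have any prescribed coordinates outside $T$.*

*Let $\mathbf X$ be indexed by the node tuples whose chunks form a member of $\Sigma$. Its entry is $\prod_\ell Y^\ell_{i_\ell j_\ell}$ if the $\{i_\ell,j_\ell\}$ are $q$ distinct two-element sets, and zero otherwise. Then, with probability at least $1-n^{-2}$,*
$$\|\mathbf X\|\le C_q\sqrt{\varepsilon K(hp)^q}.$$

*Proof.* We bound $\big(\mathbb E\operatorname{tr}(\mathbf X\mathbf X^\top)^p\big)^{1/2p}$, which is a norm on random matrices.

The decoupling inequality [22, Theorem 3.1.1] concerns Banach-valued sums of functions of $q$ distinct independent variables. It bounds their $L^{2p}$ norm by $C_q$ times that of the sum in which the $q$ arguments come from independent copies of the sequence. We may therefore take $Y^1,\dots,Y^q$ independent. Symmetrization and the contraction principle, applied to one factor at a time, then replace the $Y_e^\ell$ by independent standard Gaussians, at the cost of another factor $C_q$.

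Write these Gaussians as $(G^\ell_{ij}+G^\ell_{ji})/\sqrt2$, where the matrices $G^\ell$ have independent standard Gaussian entries. Each of the $2^q$ resulting terms has, up to scale, the law of the matrix built from the $G^\ell_{i_\ell j_\ell}$. Mixed moments of independent centred Gaussians are nonnegative. Hence the trace moment can only increase if we restore the entries that were set to zero and pad all chunks to size $p$.

The trace moment is now a sum over closed walks of length $2p$ in $\Sigma$. By Wick's formula, coordinate $\ell$ contributes the factor
$$\sum_\pi w(\pi)\,\mathbf 1\{\text{steps paired by $\pi$ use the same block of }G^\ell\},$$
where $\pi$ ranges over pairings of the steps. The weights $w(\pi)\ge0$ do not depend on the walk. For a $p\times p$ standard Gaussian matrix $G$,
$$\sum_\pi w(\pi)=\mathbb E\operatorname{tr}(GG^\top)^p\le(Cp)^p .$$

Fix the $q$ pairings. Let $T_t$ be the set of coordinates in which step $t$ is paired with a later step. Outside $T_t$, the endpoint of step $t$ is determined by the earlier steps. Since $\sum_t|T_t|=qp$, at least $p$ of the sets $T_t$ are nonempty, and at most $p$ equal $[q]$. The number of compatible walks is therefore at most $|\Sigma|(\varepsilon Kh^q)^p$.

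As $|\Sigma|\le n^q\le e^{qp}$, the trace moment is at most $\big(C_q\varepsilon K(hp)^q\big)^p$. Markov's inequality finishes the proof. ∎

### II.B Estimation within an aligned group

We use the standard fact that a symmetric $n\times n$ matrix with independent, bounded, centred entries above the diagonal and a bounded diagonal has norm $O(\sqrt n)$ whp.

**Lemma 3.** *For block-constant and monotone Lipschitz systems, every aligned set of layers admits (E1) and (E2).*

*Proof for block-constant systems.* Take $z=z^*=0$ and $m=n$. Let $w_x=\mathbf W_B(x,\cdot)(\omega)$. Whp, uniformly over $i\ne k$,
$$(X^2)_{ik}/n=\langle w_{\xi_i},w_{\xi_k}\rangle+O(n^{-1/3}).$$
If $w_{\xi_i}\ne w_{\xi_j}$, their difference has a nonzero inner product with one of the two. Thresholding $\max_{k\ne i,j}|(X^2)_{ik}-(X^2)_{jk}|/n$ at $n^{-1/4}$ therefore recovers the classes of nodes with equal $w$. Averaging $X$ over pairs of classes gives $\max|E_{ij}|=O(n^{-1}\log n)$ whp.

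*Proof for monotone Lipschitz systems.* We use the sorted histogram of [18]. For the analysis, let $\xi_1<\dots<\xi_n$. Choose a layer in $B$, with graphon $W$ and, say, increasing degree function. Let $\hat g_i$ be the degree of node $i$ divided by $n$, and let $R_i$ be its rank. With $K=\lceil\sqrt n\rceil$, put
$$z_i=\lceil R_iK/n\rceil,\qquad z_i^*=\lceil iK/n\rceil,\qquad m=\lceil n/K\rceil,$$
regarding $\mathbb Z$ as a subset of $\mathbb Z^2$. All the following statements hold whp.

Let $\bar g_i=n^{-1}\sum_jW(\xi_i,\xi_j)$. The summands of $\bar g_i-\bar g_j$ are $O(|\xi_i-\xi_j|)$. Hoeffding's inequality, applied before ordering the sample, therefore gives $\bar g_i-\bar g_j\ge c(\xi_i-\xi_j)$ for all $i>j$. Also $\|\hat g-\bar g\|_2\le C$ and $\|\hat g-\bar g\|_\infty=o(1)$. Sorting is a contraction in both norms, so
$$\sum_i(\xi_{R_i}-\xi_i)^2\le C,\qquad\max_i|\xi_{R_i}-\xi_i|=o(1).\tag{11}$$
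For uniform order statistics, each of $|i-j|$ and $n|\xi_i-\xi_j|$ is at most twice the other plus $C\log n$. Thus $\sum_i(R_i-i)^2\le Cn^2$, which gives (E2).

Let $P_z$ average the off-diagonal entries over the blocks defined by $z$, and put $\widehat\Theta=P_zX$. Pick a position $\zeta_a$ in each true cell $a$. By (11) and the bound on order statistics,
$$\sum_i(\xi_i-\zeta_{z_i})^2\le C,\qquad\max_i|\xi_i-\zeta_{z_i}|=o(1).$$
By the Lipschitz property, $P_z\Theta-\Theta$ then satisfies both bounds in (E1).

It remains to bound $P_zZ$. For fixed $z$, the projection has rank at most $K^2\le2n$, so a net argument gives
$$\mathbb P\big(\|P_zZ\|_F^2>u\big)\le5^{2n}e^{-cu}.$$
Only $e^{O(n)}$ integer vectors $z$ satisfy (E2). A union bound gives $\|P_zZ\|_F^2\le Cn$. Finally, a union bound over the $n^{O(m)}$ pairs of equal or disjoint sets of size $m$ or $m-1$ shows that every block average of $Z$ is $O(\sqrt{\log n/m})$. ∎

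### II.C The graphon of Example 4

Let $\psi:[0,1]\to\mathbb R^2$ be a von Koch curve with $|\psi(x)-\psi(x')|\asymp|x-x'|^\alpha$. After an invertible affine map, we may assume that it stays close to its mean $\bar\psi=(1/2,1/2)$ and has a diagonal covariance matrix with distinct entries. Then $W(x,y)=\langle\psi(x),\psi(y)\rangle$ is $\alpha$-Hölder, with values in $[1/4,3/4]$.

Let $\Psi$ have rows $\psi(\xi_i)$, let $\Theta_0=\Psi\Psi^\top$, and put
$$\Phi=\big[\Theta_0\mathbf 1/n,\ \Theta_0^2\mathbf 1/n^2\big]=\Psi T_n .$$
The $2\times2$ matrix $T_n$ converges to $\big[\bar\psi,\ (\int\psi\psi^\top)\bar\psi\big]$, which is invertible. Define $\widehat\Phi$ in the same way from the adjacency matrix $A$ of one layer. Since $\|A-\Theta_0\|=O(\sqrt n)$, whp $\|\widehat\Phi-\Phi\|_F\le C$. Together with Hoeffding's inequality, this also shows that the rows of $\widehat\Phi-\Phi$ are uniformly $o(1)$.

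Take $z_i=\lfloor\sqrt n\,\widehat\Phi_i\rfloor$ and $z_i^*=\lfloor\sqrt n\,\Phi_i\rfloor$. The curve meets $O(n^{1/(2\alpha)})$ cells. Each has latent diameter $O(n^{-1/(2\alpha)})$, and so whp contains $O(n^\beta)$ nodes. This gives (E2).

For (E1), we have $\Theta_0=\Phi N\Phi^\top$, where
$$N=(\Phi^\top\Phi)^{-1}\Phi^\top\Theta_0\Phi(\Phi^\top\Phi)^{-1}.$$
The same formula with $\widehat\Phi$ and $A$ gives $\widehat N=N+O(n^{-1/2})$. Hence $\widehat\Phi\widehat N\widehat\Phi^\top$, clipped to $[0,1]$ and with its diagonal removed, satisfies (E1) for $\omega=1$. Taking complements off the diagonal gives the estimate for $\omega=0$.
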